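\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\tr{\operatorname{tr}}
\def\Var{\operatorname{Var}}

\title{Worst-case sample sizes for the optimal Gaussian density in rare-event importance sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study importance sampling for $p = \P(Y \in A) \to 0$, with $Y$ standard Gaussian in $\R^d$, when the auxiliary density is the Gaussian density $g_A$ that is optimal in Kullback--Leibler divergence. Beh, Flayac, Morio and Simatos showed that any diverging sample size is then consistent if $A$ is a half-space, and asked whether such a gain persists for other sets. We find the exact worst-case exponent of the sample size over unions of $k \geq d$ half-spaces. It is zero when $d \ll \log(1/p)$, and it jumps above the Monte Carlo exponent as soon as $d$ is of order $\log(1/p)$. The worst-case sample size is $p^{-1.216\ldots + o(1)}$ when $k = d \sim \log(1/p)$, and $p^{-2+o(1)}$ when $d \gg \log(1/p)$ and $k$ is unrestricted. In contrast, when $d/\log(1/p) \to c \in (0,\infty)$, the best worst-case exponent among Gaussian densities is $\frac c2 \log(1+2/c) < 1$. Over arbitrary sets, in dimension at least of order $\log(1/p)$, no power of $1/p$ is enough for $g_A$. Finally, we settle the conjecture of the same authors on speeds of convergence: for a half-space at distance $\alpha \to \infty$ and $n$ samples, Monte Carlo is more accurate than $g_A$ if $np \gg e^{2\alpha}$, and less accurate if $1 \ll np \ll e^{2\alpha}$.
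\end{abstract}

\section{Introduction}

\subsection{The optimal Gaussian density beyond the hyperplane case}

Let $f$ be the standard Gaussian density on $\R^d$, let $Y \sim f$, and let $A$ be a set of small probability $p = \P(Y \in A)$. Write $f|_A$ for the density of $Y$ conditioned on $A$. The importance sampling estimator $\hat p$ with auxiliary density $g$ satisfies
\[ \frac{\hat p}{p} = \frac1n \sum_{i=1}^n \ell_A(X_i), \quad X_i \sim g \ \text{i.i.d.}, \quad \ell_A = \frac{f|_A}{g}. \]
The choice $g = f$ gives the Monte Carlo estimator $\hat p^{\mathrm{MC}}$, which needs $n \gg 1/p$. The cross-entropy method with a Gaussian family~\cite{RK} aims instead at the Gaussian density $g_A$ minimizing the Kullback--Leibler (KL) divergence $D(f|_A, g)$. Its mean $\mu_A$ and covariance $\Sigma_A$ are those of $f|_A$.

Beh, Flayac, Morio and Simatos~\cite{BFMS} proved that, for a half-space, $g_A$ is consistent with any $n \to \infty$. They left two questions open. Does $g_A$ bring such an improvement for general sets? And for a half-space, does Monte Carlo converge faster once both estimators converge, as they conjecture it may?

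Since $D(f|_A,g_A) \leq D(f|_A,f) = \log(1/p)$, the rule of thumb $n \approx e^{D(f|_A,g)}$ drawn from Chatterjee and Diaconis~\cite{CD} suggests that $g_A$ should at worst need about $1/p$ samples. This turns out to be false already for series systems, that is, unions of half-spaces. Our main result, Theorem~\ref{thm:series}, gives their exact worst-case exponent in terms of the dimension and the number of half-spaces. This exponent is either $0$ or in $(1,2]$, and the second case occurs as soon as $d$ is of order $\log(1/p)$. Theorem~\ref{thm:best} shows that, in dimensions of this order, the loss against Monte Carlo is caused by the KL criterion rather than by the Gaussian family. Theorem~\ref{thm:general} shows that in these and larger dimensions, the worst-case exponent over all sets is infinite. Theorem~\ref{thm:speed} answers the second question. Throughout, $g_A$ is known exactly, so none of these effects comes from estimating its parameters.

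Earlier negative results are of a different nature. Glasserman and Wang~\cite{GW} showed that a large deviations tilt may have a larger variance than Monte Carlo, and $g_A$ itself may have infinite variance~\cite{BFMS, Lorek}. However, a large variance need not prevent accurate estimation, see~\cite{Bai, BFMS, CD}. Underestimation caused by leaving a failure mode out of the auxiliary density is discussed in~\cite{Bai}; here the density is fitted to all the modes. Positive results cover high dimensions with $p$ bounded away from zero~\cite{BSS} and, for other auxiliary densities, a single design point in fixed dimension~\cite{Li}. For $g_A$ and an arbitrary set with $p \to 0$, the guarantee provided by~\cite{BFMS} is consistency when $\log n \gg \log(1/p)$. We are not aware of an earlier example in which $g_A$ is inconsistent while Monte Carlo is consistent. Our lower bounds concern Gaussian densities only: for an explicit list of half-spaces, efficient mixtures are available~\cite{OMC}.

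\subsection{Triangular setting}

As in~\cite{BFMS}, the objects $d$, $A$, $p$, $g$ and $n$ depend on a hidden index, along which all limits are taken. We always assume that $p \to 0$ and $n \to \infty$, and we set
\[ L = \log(1/p). \]
Inequalities and constructions are only required to hold for large values of the index. We call $\hat p$ consistent if $\hat p/p \Rightarrow 1$. With $Y_A \sim f|_A$, we will use the following two results, which are Theorem~1 and Lemma~3 of~\cite{BFMS}:
\begin{enumerate}
\item[(C1)] $\hat p$ is consistent if and only if $\ell_A(Y_A)/n \Rightarrow 0$;
\item[(C2)] $\hat p$ is consistent if $\log n \gg D(f|_A,g)$.
\end{enumerate}

\subsection{Notation}

For a set $B$ we write $\gamma(B) = \P(Y \in B)$, and $Y_B$ has density $f|_B$, mean $\mu_B$ and covariance $\Sigma_B$. The notation $u \ll v$ means $u/v \to 0$, and $o_\P$, $O_\P$ are orders in probability. Symmetric matrices are compared in the usual order $\preceq$, and a matrix is $o(1)$ if its operator norm vanishes.

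Let $\varphi$ and $\bar\Phi$ be the standard normal density and tail, and let $N_x$ be a standard normal variable conditioned to exceed $x$. The classical bounds
\begin{equation} \label{eq:mills}
x \leq \varphi(x)/\bar\Phi(x) \leq x + 1/x, \quad x > 0,
\end{equation}
show that $e^{x^2/2}\bar\Phi(x)$ decreases on $[0,\infty)$. Hence $\bar\Phi(x) \leq \frac12 e^{-x^2/2}$ and $\P(N_x^2 \geq x^2 + y) \leq e^{-y/2}$ for $x, y \geq 0$. We define $\alpha$ by $\bar\Phi(\alpha) = p$, so that $\alpha^2 = 2L + O(\log L)$.

For $s \geq 0$ let
\[ a(s) = \log(1+s) - \frac{s}{1+s} \quad \text{and} \quad b(s) = s - \log(1+s). \]
Both functions are increasing, and $\frac12 (\frac{s}{1+s})^2 \leq a(s) \leq b(s) < s$ for $s > 0$.

If $g$ is Gaussian with mean $\mu$ and covariance $\Sigma$, then for $y \in A$,
\begin{equation} \label{eq:ell}
\log \ell_A(y) = L + \tfrac12 \log\det\Sigma + \tfrac12 (y-\mu)^\top \Sigma^{-1}(y-\mu) - \tfrac12 \lVert y \rVert^2.
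\end{equation}
Taking $g = g_A$ and averaging gives
\begin{equation} \label{eq:KL}
0 \leq D(f|_A,g_A) = L + \tfrac12 \log\det\Sigma_A + \tfrac12 d - \tfrac12 \E\lVert Y_A \rVert^2.
\end{equation}

\section{Series systems: the exact worst-case exponent}

\subsection{A jump when the dimension reaches $\log(1/p)$}

Let $\mathcal S(d,k,p)$ be the class of sets of probability $p$ which are unions of at most $k$ closed half-spaces of $\R^d$. For $k = \infty$, it is the class of all complements of open convex sets with probability $p$. A union of $k$ half-spaces depends on at most $k$ coordinates after a rotation, and unused coordinates do not affect $\ell_A$ when $g = g_A$. There is thus no loss in taking $d \leq k$.

\begin{assumption} \label{ass}
We have $d \leq k \leq \infty$, $d/L \to c \in [0,\infty]$ and $(\log k)/L \to \kappa \in [0,\infty]$.
\end{assumption}

Define $\theta(0,\kappa) = 0$ and, for $c > 0$,
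\begin{equation} \label{eq:theta}
\theta(c,\kappa) = 1 + \sup_{s>0} \ a(s) \min\left\{ \frac c2, \ \frac{1}{b(s)}, \ \frac{1+\kappa}{s} \right\}.
\end{equation}

\begin{theorem} \label{thm:series}
Let Assumption~\ref{ass} hold, let $g = g_A$ and fix $t > 0$.
\begin{enumerate}
\item[(i)] If $t > \theta(c,\kappa)$ and $n \geq p^{-t}$, then $\hat p$ is consistent for every sequence $A \in \mathcal S(d,k,p)$.
\item[(ii)] If $t < \theta(c,\kappa)$, there is a sequence $A \in \mathcal S(d,k,p)$ for which $\hat p$ is inconsistent whenever $n \leq p^{-t}$. When $\kappa = 0$, one can take for $A$ a union of coordinate half-spaces $\{x_i \geq \alpha_i\}$.
\end{enumerate}
\end{theorem}

So the large gain observed for one half-space persists for all series systems when $d \ll L$. For every $c > 0$, on the other hand, we have $1 < \theta(c,\kappa) \leq 2$, and $g_A$ may need polynomially more samples than Monte Carlo. Two values stand out. Since $a(s)/s$ is maximal at $s \approx 2.163$,
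\[ \theta(c,0) = 1 + \max_{s>0} \frac{a(s)}{s} = 1.2162\ldots \quad \text{for all } c \geq 1. \]
This exponent is approached by series systems with no more than $\log(1/p)$ independent components. Since $a(s)/b(s) \to 1$ as $s \to 0$, we also have
\[ \theta(\infty,\infty) = 2. \]
Thus, over all convex safe sets, the worst-case cost of $g_A$ is the square of that of Monte Carlo on the logarithmic scale.

\subsection{Upper bound thanks to the Gaussian correlation inequality}

Let $A \in \mathcal S(d,k,p)$ with $d \geq 2$, and let $K$ be its complement, which is convex. We rely on two classical results. By the Brascamp--Lieb inequality~\cite{BL}, $\Sigma_K \preceq I$. By Royen's Gaussian correlation inequality~\cite{Royen}, $\gamma(C \cap C') \geq \gamma(C)\gamma(C')$ for closed convex sets $C$, $C'$ that are symmetric about the origin.

Rotate the coordinates so that $\mu_A$ lies on the last axis and the first $d-1$ coordinates of $Y_A$ are uncorrelated. These coordinates are centered, and we write their variances as $1+s_1, \ldots, 1+s_{d-1}$. Let $\sqrt\tau R(Y_A)$ be the residual of the affine regression of the last coordinate on the others, normalized by $\E R(Y_A)^2 = 1$. Then $\det\Sigma_A = \tau\prod_i (1+s_i)$, and~\eqref{eq:ell} becomes
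\begin{equation} \label{eq:split}
\log\ell_A(y) = L + Q(y) + \tfrac12 \left( \log\tau + R(y)^2 - y_d^2 \right),
\end{equation}
where
\[ Q(y) = \frac12 \sum_{i<d} \left( \log(1+s_i) - \frac{s_i}{1+s_i} y_i^2 \right). \]

The next lemma explains the last two terms of the minimum in~\eqref{eq:theta}. Its final bound uses Nazarov's argument for the surface area of polytopes, see~\cite{KOS}. In~\cite[Proposition~69]{DNS} that argument gives $p(\E\lVert Y_A\rVert^2 - d) = O(\log k)$; we need a version which is sharp as $p \to 0$.

\begin{lemma} \label{lemma:constraints}
We have $s_i \geq 0$ for all $i$, $\tau \leq 4L+2$, and
\[ \sum_i b(s_i) \leq 2L, \qquad \sum_i s_i \leq 2L + 2\log k + 1. \]
\end{lemma}

\begin{proof}
For $i < d$, the $i$th coordinate is centered under $f$ and $f|_A$, hence under $f|_K$. As $\Sigma_K \preceq I$, we get $1 \leq p(1+s_i) + 1-p$, that is, $s_i \geq 0$.

The last coordinate of $Y_A$ has second moment at least $\tau$, so~\eqref{eq:KL} gives $\sum_i b(s_i) + \tau - 1 - \log\tau \leq 2L$. Since $\tau - 1 - \log\tau \geq \max(0, \tau/2-1)$, the bounds on $\tau$ and $\sum_i b(s_i)$ follow.

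For the last bound we may assume $k < \infty$. Let $F_j \subset \{x : x^\top u_j = \alpha_j\}$ be the facets of the polyhedron $\bar K$, with outer unit normals $u_j$. Each half-space $\{x^\top u_j \geq \alpha_j\}$ lies in $A$, so $\alpha_j \geq \alpha > 0$. The Laplacian of $f$ is $(\lVert y\rVert^2 - d) f$ and has integral zero, so the divergence theorem on $K$ gives
\[ p \left( \E\lVert Y_A\rVert^2 - d \right) = \sum_j \alpha_j \int_{F_j} f. \]
The prisms $F_j + (0,\infty)u_j$ lie in $A$. They are disjoint, because for $x \in F_j$ and $h > 0$ the point of $\bar K$ nearest to $x + hu_j$ is $x$. Their probabilities
\[ q_j = \frac{\bar\Phi(\alpha_j)}{\varphi(\alpha_j)} \int_{F_j} f \]
thus satisfy $\sum_j q_j \leq p$, and also $q_j \leq \bar\Phi(\alpha_j) \leq \frac12 e^{-\alpha_j^2/2}$. By~\eqref{eq:mills},
\[ \sum_j \alpha_j \int_{F_j} f \leq \sum_j q_j(\alpha_j^2+1) \leq 2\sum_j q_j \log(1/q_j) \leq 2p\log(k/p), \]
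where the last step uses concavity and $p \leq 1/e$. It remains to note that $\sum_i s_i \leq \E\lVert Y_A\rVert^2 - (d-1)$.
\end{proof}

Since $s_i \geq 0$, the function $Q$ is concave and even. This lets us compare its upper tail under $f|_A$ with its upper tail under $f$, losing a factor $2$ instead of the obvious factor $1/p$.

\begin{lemma} \label{lemma:GCI}
With $\Gamma = \frac12\sum_i a(s_i)$, we have $\log\ell_A(Y_A) \leq L + \Gamma + O_\P(\sqrt L)$.
\end{lemma}

\begin{proof}
For $x > 0$, the sets $C = \{Q \geq \Gamma + x\}$ and $C' = \bar K \cap (-\bar K)$ are closed, convex and symmetric, and $\gamma(C') \geq 1-2p$. As $A \cap C'$ is negligible, Royen's inequality gives
\[ \gamma(A \cap C) \leq \gamma(C) - \gamma(C \cap C') \leq 2p\,\gamma(C). \]
Moreover $\E Q(Y) = \Gamma$ and $\Var Q(Y) = \frac12\sum_i (\frac{s_i}{1+s_i})^2 \leq \sum_i b(s_i) \leq 2L$. Chebyshev's inequality therefore yields
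\[ \P(Q(Y_A) \geq \Gamma + x) \leq 4L/x^2. \]
We conclude from~\eqref{eq:split}, since $\tau \leq 4L+2$ and $\E R(Y_A)^2 = 1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:series}(i)]
Assume first that $c > 0$. By Lemma~\ref{lemma:GCI} and (C1), it is enough to prove that $\limsup \Gamma/L \leq \theta(c,\kappa) - 1$. We show that the worst case is that of equal nonzero $s_i$. We may assume that $S = \sum_i s_i > 0$. Define $s > 0$ and a real number $m_*$ by
\[ \frac{1}{1+s} = \sum_i \frac{s_i}{S} \cdot \frac{1}{1+s_i} \quad \text{and} \quad m_* = \frac Ss, \]
so that $\sum_i s_i = m_* s$ and $\sum_i \frac{s_i}{1+s_i} = m_* \frac{s}{1+s}$. The identity
\[ \frac{\log(1+s)}{s} = \int_0^1 \frac{x}{v + (1-v)x} \,\mathrm{d}v, \quad x = \frac{1}{1+s}, \]
shows that $\log(1+s)/s$ is a concave function of $1/(1+s)$. Jensen's inequality with weights $s_i/S$ then gives $\sum_i \log(1+s_i) \leq m_*\log(1+s)$. Consequently
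\[ 2\Gamma \leq m_* a(s) \quad \text{and} \quad m_* b(s) \leq \sum_i b(s_i). \]
By concavity of $x/(1+x)$ we also have $S/(1+s) \leq S/(1+S/d)$, that is, $m_* \leq d$. Lemma~\ref{lemma:constraints} now gives
\[ \frac\Gamma L \leq a(s) \min\left\{ \frac{d}{2L}, \frac{1}{b(s)}, \frac{L + \log k + 1/2}{sL} \right\} \leq (1+o(1))(\theta(c,\kappa)-1). \]

Assume now that $c = 0$, and let $T = \tr(\Sigma_A)/d$. We have $\log\det\Sigma_A \leq d\log T$, so~\eqref{eq:KL} gives $d(T - 1 - \log T) \leq 2L$, whence $T \leq 2 + 4L/d$. Every point of $A$ lies in a half-space of probability at most $p$, so $\lVert Y_A\rVert \geq \alpha$. Using~\eqref{eq:KL} again,
\[ D(f|_A,g_A) \leq L - \frac{\alpha^2}{2} + \frac d2 \left( 1 + \log\left(2 + \frac{4L}{d}\right) \right) = o(L), \]
and (C2) concludes the proof.
\end{proof}

\subsection{Lower bound: hiding a group of failure modes}

Our examples have two groups of failure modes acting on disjoint sets of coordinates. The first group inflates the variance of $g_A$ on its coordinates. During a failure of the second group, these coordinates are standard Gaussian, and $g_A$ then has an exponentially small chance of producing values so close to the origin. The second group consists of independent components and is described by the following lemma.

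\begin{lemma} \label{lemma:max}
Let $B = \{x \in \R^m : \max_i x_i \geq \beta\}$, where $m/L$ and $\gamma(B)/p$ are bounded away from $0$ and $\infty$. Let $\nu_B$ be the average of the $m$ densities $f|_{\{x_i \geq \beta\}}$. Then $\gamma(B) \sim m\bar\Phi(\beta)$, $\beta^2 = 2L + O(\log L)$, $f|_B \leq (1+o(1))\nu_B$, and
\[ \lVert Y_B\rVert^2 = m + 2L + O_\P(\sqrt L). \]
\end{lemma}

\begin{proof}
The first two claims follow from $\gamma(B) = 1 - (1-\bar\Phi(\beta))^m \to 0$. The third follows by bounding the indicator of a union by the sum of the indicators. Under $\nu_B$, the squared norm is distributed as $N_\beta^2$ plus a $\chi^2_{m-1}$ variable, which gives the last claim.
\end{proof}

For the first group we want many nearly disjoint half-spaces in few dimensions. This is the coding problem for the Gaussian channel, and the next proof is Shannon's random coding argument~\cite{Shannon}. The condition $\rho b(s) < 1$ says that the rate is below the capacity $\frac12\log(1+s)$.

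\begin{lemma} \label{lemma:code}
Fix $\rho, s > 0$ with $\rho b(s) < 1 \leq \rho s$. Let $m = \lceil 2\rho L\rceil$, $J = \lceil e^{(\rho s-1)L}\rceil$ and $\beta \sim \sqrt{2\rho sL}$. There are a constant $\eta > 0$ and $J$ orthonormal bases of $\R^m$, with vectors $u_1, \ldots, u_{Jm}$, such that the half-spaces $H_j = \{x^\top u_j \geq \beta\}$ satisfy
\begin{equation} \label{eq:code}
\frac{1}{Jm}\sum_j \P\Big( Y_{H_j} \in \bigcup_{i \neq j} H_i \Big) \leq e^{-\eta L}.
\end{equation}
\end{lemma}

\begin{proof}
Draw the bases independently and uniformly, and fix $j$. It is enough to show that the corresponding probability, averaged over the bases, is exponentially small in $L$. The other vectors in the basis of $u_j$ contribute at most $m\bar\Phi(\beta) \leq e^{-L+o(L)}$.

Since $\rho b(s) < 1$, we can fix $\zeta > 0$ such that
\[ \rho s - 1 - \rho\log\left(1 + \frac{s}{1+\zeta}\right) < 0. \]
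The variable $\lVert Y_{H_j}\rVert^2$ is distributed as $N_\beta^2$ plus a $\chi^2_{m-1}$ variable. It is therefore at most $\beta^2 + (1+\zeta)m$ outside an event of exponentially small probability. Each vector $u$ of another basis is uniform on the sphere and independent of $Y_{H_j}$. We use the cap bound $\P(u^\top e \geq z) \leq (1-z^2)^{(m-1)/2}$ for a unit vector $e$ and $z \in [0,1]$, which follows by substituting $1-x^2 = (1-z^2)(1-y^2)$ in $\int_z^1 (1-x^2)^{(m-3)/2}\,\mathrm{d}x$. With $z = \beta/\lVert Y_{H_j}\rVert$, it shows that outside the exceptional event the other bases contribute at most
\[ Jm\left( 1 + \frac{\beta^2}{(1+\zeta)m} \right)^{-(m-1)/2}. \]
As $\beta^2/m \to s$, this is exponentially small by the choice of $\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:series}(ii)]
\emph{Construction.} Since $\theta(c,\kappa) > t > 0$, we have $c > 0$. Choose $s > 0$, and $\rho > 0$ strictly below the minimum in~\eqref{eq:theta}, such that $1 + \rho a(s) > t$. If $\rho s < 1$, replace $s$ by $1/\rho$, which increases $a(s)$ and preserves $\rho b(s) < 1$. We now have $2\rho < c$, $\rho b(s) < 1$, and either $\rho s = 1$ or $1 < \rho s < 1+\kappa$.

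Fix $\delta > 0$ with $2\rho + \delta < c$, and fix $\varepsilon \in (0,1)$. Take $m$, $J$ and $H_j$ from Lemma~\ref{lemma:code}, with $\beta$ defined by $Jm\bar\Phi(\beta) = (1-\varepsilon)p$; this does give $\beta^2 \sim 2\rho sL$. Let $m' = \lceil\delta L\rceil$. Then $m + m' \leq d$, and we discard the remaining coordinates. In $\R^{m+m'}$ set
\[ A = A_1 \cup B, \quad A_1 = \bigcup_j H_j \times \R^{m'}, \quad B = \Big\{ \max_{i>m} x_i \geq \beta' \Big\}, \]
with $\beta'$ chosen so that $\gamma(A) = p$. By~\eqref{eq:code}, $\gamma(A_1) \sim (1-\varepsilon)p$. The events $A_1$ and $B$ are independent, so $\gamma(B) \sim \varepsilon p$ and Lemma~\ref{lemma:max} applies to the last $m'$ coordinates.

The set $A$ is a union of $Jm + m'$ half-spaces. If $\rho s = 1$, which is always the case when $\kappa = 0$, then $J = 1$. Their number is then at most $d \leq k$, and after a rotation they are coordinate half-spaces. Otherwise $\log(Jm+m')/L \to \rho s - 1 < \kappa$. In both cases $A \in \mathcal S(d,k,p)$.

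\emph{Computation of $g_A$.} Let $\nu = \sum_H w_H f|_H$, where $H$ ranges over these half-spaces and the weights $w_H \propto \gamma(H)$ sum to one. Let $M(y)$ be the number of half-spaces containing $y$. On $A$ we have $f|_A/\nu = M^{-1}/\E_\nu[M^{-1}]$. By~\eqref{eq:code} and independence, $\nu(M \geq 2) \leq e^{-\eta L} + p$. So $f|_A/\nu$ is exponentially close to $1$ in $L^2(\nu)$. Since $\E_\nu\lVert y\rVert^4 = O(L^2)$, the Cauchy--Schwarz inequality shows that the second moment matrices of $f|_A$ and $\nu$ differ by $o(1)$, as do their covariances.

If $H$ has unit normal $u_H$ and threshold $x$, then $f|_H$ has second moment matrix $I + (x^2 + O(1))u_Hu_H^\top$ and covariance at least $I - u_Hu_H^\top$. Within each group, the average of $u_Hu_H^\top$ is the identity of the corresponding block divided by its dimension. The two groups have total weights tending to $1-\varepsilon$ and $\varepsilon$. Therefore
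\[ \Sigma_A + \mu_A\mu_A^\top = \Lambda + o(1) \quad \text{and} \quad \Sigma_A \succeq (1-o(1))I, \]
where
\[ \Lambda = \mathrm{diag}\big( (1+s')I_m, \ (1+s'')I_{m'} \big), \quad s' = (1-\varepsilon)s, \quad s'' = 2\varepsilon/\delta. \]
It follows that $\lVert\mu_A\rVert = O(1)$, that $\Sigma_A^{-1} \succeq (1-o(1))\Lambda^{-1}$, and that
\[ \log\det\Sigma_A = \log\det(\Sigma_A + \mu_A\mu_A^\top) - \log(1 + \mu_A^\top\Sigma_A^{-1}\mu_A) = \log\det\Lambda + o(L). \]

\emph{The likelihood ratio on $B$.} The first $m$ coordinates of $Y_B$ are standard Gaussian, so their squared norm is $m + o_\P(L)$. By Lemma~\ref{lemma:max}, that of the others is $m' + 2L + o_\P(L)$. Inserting these estimates in~\eqref{eq:ell}, we get
\begin{align}
\frac{\log\ell_A(Y_B)}{L} &\geq 1 + \rho a(s') + \frac\delta2 a(s'') - \frac{s''}{1+s''} - o_\P(1) \notag \\
&\geq 1 + \rho a((1-\varepsilon)s) - \frac{2\varepsilon}{\delta} - o_\P(1). \label{eq:final}
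\end{align}
For $\varepsilon$ small enough, the constant in~\eqref{eq:final} exceeds $t$. If $n \leq p^{-t}$, then $\P(\ell_A(Y_A) \geq n) \geq \varepsilon - o(1)$, and $\hat p$ is not consistent by (C1).
\end{proof}

The inconsistency takes a concrete form. For some $t' > t$, the set $\{\ell_A \geq p^{-t'}\}$ carries a fraction at least $\varepsilon - o(1)$ of the probability $p$. Its probability under $g_A$ is at most $p^{t'} \ll 1/n$, so with high probability no sample falls in it. In our construction $\varepsilon$ is small when $t$ is close to $\theta(c,\kappa)$. However, if $c = \infty$, then for every $\varepsilon < 1$ the constant in~\eqref{eq:final} exceeds $1$ once $\delta$ is large. So $g_A$ may miss $99\%$ of the failure probability of a system of independent components, with a sample size for which Monte Carlo is consistent.

\subsection{Comparison to the other Gaussian densities}

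We now determine what the Gaussian family can achieve when the KL criterion is dropped. For $0 < c < \infty$, the best worst-case exponent is attained by the classical variance scaling method~\cite{SB}, which uses no information on $A$ other than $L$.

\begin{theorem} \label{thm:best}
Assume that $d/L \to c \in (0,\infty)$, and let $\theta^* = \frac c2\log(1+2/c) < 1$.
\begin{enumerate}
\item[(i)] If $g$ is the density of $N(0,(1+2L/d)I)$ and $n \geq p^{-t}$ for a fixed $t > \theta^*$, then $\hat p$ is consistent for every sequence $A \in \mathcal S(d,\infty,p)$.
\item[(ii)] If $A = \{\max_{i \leq d} x_i \geq \beta\}$ has probability $p$ and $n \leq p^{-t}$ for a fixed $t < \theta^*$, then no sequence of Gaussian densities makes $\hat p$ consistent.
\end{enumerate}
\end{theorem}

As $c \downarrow 0$, we have $\theta^* \to 0$, whereas the exponent of $g_A$ stays above $1$.

\begin{proof}
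(i) The complement $K$ of $A$ is convex and contains the open centered ball of radius $\alpha$. For $h \geq 1$, the set $hK = K + (h-1)K$ thus contains the $(h-1)\alpha$-neighborhood of $K$. The Gaussian isoperimetric inequality~\cite{Borell} states that the $r$-neighborhood of a set of probability $1-\bar\Phi(\alpha)$ has probability at least $1-\bar\Phi(\alpha+r)$. Hence $\gamma(hA) \leq \bar\Phi(h\alpha)$, an inequality due to Landau and Shepp~\cite{LS}. For $x > 0$ it gives
\[ \E e^{-x\lVert Y_A\rVert^2/2} = \frac{\gamma(\sqrt{1+x}\,A)}{p(1+x)^{d/2}} \leq \exp\left( -\frac x2(d+\alpha^2) + \frac{dx^2}{4} \right). \]
For fixed $\eta > 0$, Markov's inequality with $x = \eta L/d$ yields
\[ \P\left(\lVert Y_A\rVert^2 \leq d + \alpha^2 - \eta L\right) \leq e^{-\eta^2L^2/(4d)} \to 0. \]
Thus $\lVert Y_A\rVert^2 \geq d + 2L - o_\P(L)$, and by~\eqref{eq:ell},
\[ \log\ell_A(Y_A) = L + \frac d2\log\left(1+\frac{2L}{d}\right) - \frac{L\lVert Y_A\rVert^2}{d+2L} \leq \theta^*L + o_\P(L). \]
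We conclude by (C1).

(ii) Suppose that a Gaussian density with covariance $\Sigma$ makes $\hat p$ consistent. Let $G$ be the set of $y \in A$ such that $\ell_A(y) \leq n$ and $\lvert \lVert y\rVert^2 - d - 2L \rvert \leq L^{3/4}$. By (C1) and Lemma~\ref{lemma:max}, $\gamma(G) \sim p$ and $f|_G \leq (1+o(1))\nu_A$. Average~\eqref{eq:ell} under $f|_G$. Since $\log\det\Sigma + \tr(\Sigma^{-1}\Sigma_G) \geq \log\det\Sigma_G + d$, we get
\[ \log n \geq \tfrac12\log\det\Sigma_G - o(L). \]
Let $\lambda = 1+2/c$. The second moment matrix of $\nu_A$ is $(\lambda+o(1))I$, so $\Sigma_G + \mu_G\mu_G^\top \preceq (\lambda+o(1))I$. In particular $\lVert\mu_G\rVert = O(1)$, and the definition of $G$ gives $\tr(\Sigma_G) = (\lambda+o(1))d$.

A unit vector $v$ has $v_i^2 \leq 1/2$ for all indices $i$ but at most one. Under the corresponding components of $\nu_A$, the variable $v^\top y$ has an independent Gaussian summand of variance at least $1/2$, hence a density bounded by $1/\sqrt\pi$. So $v^\top Y_G$ falls in any interval of length $1$ with probability at most $2/3$, and $v^\top\Sigma_Gv \geq 1/12$.

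The eigenvalues of $\Sigma_G$ therefore lie in $[1/12, \lambda+o(1)]$ and have average $\lambda+o(1)$. This forces $\log\det\Sigma_G = d(\log\lambda + o(1))$, so that $\log n \geq (\theta^* - o(1))L$, a contradiction.
\end{proof}

\section{General sets: no power of $1/p$ is enough}

The exponents of Theorem~\ref{thm:series} are finite because convexity of the safe set allows $\Sigma_A$ at most one eigenvalue below $1$. For general sets, (C2) only guarantees consistency when $\log n \gg L$. We now show that this condition is necessary, even for monotone systems which fail when all loads are moderately high or one load is very high.

\begin{theorem} \label{thm:general}
Let $g = g_A$ and assume that $\liminf d/L > 0$. Then $\hat p$ is consistent for every sequence of sets $A \subset \R^d$ of probability $p$ if and only if $\log n \gg L$. The same equivalence holds if $A$ is restricted to sets of the form
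\[ \Big\{ \min_{i \leq m} x_i \geq \beta \Big\} \cup \Big\{ \max_{i \leq m} x_i \geq \beta' \Big\}, \quad m \leq d. \]
\end{theorem}

\begin{proof}
Sufficiency follows from (C2), since $D(f|_A,g_A) \leq D(f|_A,f) = L$. For necessity, fix a large number $z$ and set
\[ \varepsilon = z^{-4}, \quad h = -\log\bar\Phi(z), \quad v = \Var(N_z), \quad m = \lceil L/h\rceil. \]
As $z \to \infty$ we have $h \sim z^2/2$ and $v \sim z^{-2}$, see~\cite[proof of Lemma~8]{BFMS}. For $z$ large enough, $m \leq d$, and we work in $\R^m$.

Choose $\beta$ so that $A_1 = \{\min_i x_i \geq \beta\}$ has probability $(1-\varepsilon)p$. Then $\beta \to z$. Choose $\beta'$ so that, with $B = \{\max_i x_i \geq \beta'\}$, the set $A = A_1 \cup B$ has probability $p$. As $\varepsilon p \leq \gamma(B) \leq p$, Lemma~\ref{lemma:max} applies. Moreover $\gamma(A_1 \cap B) \leq m\bar\Phi(\beta')\bar\Phi(\beta)^{m-1} \ll \gamma(B)$, so $\gamma(B) \sim \varepsilon p$ and
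\[ (1-\varepsilon)f|_{A_1} \leq f|_A \leq f|_{A_1} + (\varepsilon+o(1))\nu_B. \]
The lower bound gives $\Sigma_A \succeq (1-\varepsilon)\Var(N_\beta)I \succeq (v/2)I$.

By permutation symmetry, $\mu_A$ is a multiple of $\mathbf 1 = (1,\ldots,1)$, and $\Sigma_A$ acts on $\mathbf 1^\perp$ as multiplication by $\lambda = \frac12\int (y_1-y_2)^2 f|_A$. The upper bound on $f|_A$ and the limit $\beta'^2/m \to 2h$ give
\[ \lambda \leq \bar\lambda + o(1), \quad \text{where } \bar\lambda = v + \varepsilon(1+2h). \]
By Lemma~\ref{lemma:max}, $\lVert Y_B\rVert^2 = (2+1/h)L + o_\P(L)$. The projection of $Y_B$ on $\mathbf 1^\perp$ satisfies the same estimate, because $\mathbf 1^\top y/\sqrt m$ is tight under $\nu_B$. Hence, by~\eqref{eq:ell},
\[ \frac{\log\ell_A(Y_B)}{L} \geq 1 + \frac{\log(v/2)}{2h} + \left( \frac{1}{\bar\lambda} - 1 \right)\left( 1 + \frac{1}{2h} \right) - o_\P(1). \]
As $z \to \infty$ we have $\bar\lambda \sim 2z^{-2}$, so the constant on the right is equivalent to $z^2/2$.

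If $\log n \gg L$ fails, then $\log n \leq tL$ along a subsequence, for some finite $t$. Take $z$ such that the above constant exceeds $t$. Along this subsequence $\P(\ell_A(Y_A) \geq n) \geq \varepsilon - o(1)$, so $\hat p$ is not consistent by (C1).
\end{proof}

\section{Closing discussion: when does Monte Carlo overtake $g_A$ in the hyperplane case?}

We return to $A = \{x : x^\top u \geq \alpha\}$ with $\lVert u\rVert = 1$ and $\alpha \to \infty$. On the basis of moment computations, it is conjectured in~\cite[Section~4]{BFMS} that Monte Carlo may converge faster than $g_A$ when $np \to \infty$. In this regime $\sqrt{np}\,(\hat p^{\mathrm{MC}}/p - 1)$ is asymptotically standard normal, so the question is to find the exact error of $\hat p$.

Let $\mu = \E N_\alpha$ and $\sigma^2 = \Var(N_\alpha)$. The expansions in~\cite[proof of Lemma~8]{BFMS} give
\begin{equation} \label{eq:expansions}
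\mu = \alpha + \alpha^{-1} + O(\alpha^{-3}), \quad \sigma^2 = \alpha^{-2} + o(\alpha^{-3}), \quad \mu\sigma = 1 + o(\alpha^{-1}).
\end{equation}
Define $\Psi(z) = \bar\Phi(\mu+\sigma z)/p$, and define $z_n$ by $\bar\Phi(z_n) = 1/n$.

\begin{theorem} \label{thm:speed}
In the hyperplane case with $g = g_A$, $\alpha \to \infty$ and $n \to \infty$,
\[ \frac{1 - \hat p/p}{\Psi(z_n)} \Rightarrow 1. \]
If moreover $np \to \infty$ and $np\,e^{-2\alpha} \to C \in [0,\infty]$, then $\sqrt{np}\,\Psi(z_n) \to \sqrt{Ce^{-7}}$.
\end{theorem}

Monte Carlo is thus more accurate when $np \gg e^{2\alpha}$, as conjectured, but less accurate throughout the range $1 \ll np \ll e^{2\alpha}$. To first order the error of $\hat p$ is deterministic and negative: it is the mass of $f|_A$ lying beyond the typical largest sample.

\begin{proof}
We may take $d = 1$. Let $z_0 = (\alpha-\mu)/\sigma \to -1$, and let $\psi$ equal $-\Psi'$ on $[z_0,\infty)$ and $0$ elsewhere. Then $\hat p/p = \frac1n\sum_i \psi(Z_i)/\varphi(Z_i)$ with $Z_i$ i.i.d.\ standard normal. By~\eqref{eq:mills} and~\eqref{eq:expansions},
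\begin{equation} \label{eq:hazard}
\psi(z)/\Psi(z) \leq 2 + \sigma^2z, \quad z \geq 0.
\end{equation}
Fix $\delta \in (0,1)$ and define $z_+$ by $\bar\Phi(z_+) = \delta/n$. By~\eqref{eq:mills}, $0 \leq z_+ - z_n \leq \log(1/\delta)/z_n$. Together with~\eqref{eq:hazard}, this gives $\Psi(z_+) \sim \Psi(z_n)$ and $\psi(z_+) \ll z_+\Psi(z_n)$.

Let $T$ be obtained from $\hat p/p$ by deleting the terms with $Z_i > z_+$. Then $\P(T \neq \hat p/p) \leq \delta$ and $\E T = 1 - \Psi(z_+)$. Also $\Var(T) \leq \frac1n\int_{z_0}^{z_+} F$, where $F = \psi^2/\varphi$. The derivative
\[ (\log F)'(z) = (1-2\sigma^2)z - 2\mu\sigma \]
is bounded on $[z_0,5]$ and at least $z/2$ for $z \geq 5$. Hence $F = O(F(5))$ on $[z_0,5]$, and $F(z) \leq F(z_+)e^{-z_+(z_+-z)/4}$ on $[5,z_+]$. The integral is therefore $O(F(z_+)/z_+)$. As $n\varphi(z_+) \geq \delta z_+$, we obtain
\[ \Var(T) = O\left( \psi(z_+)^2/z_+^2 \right) = o\left( \Psi(z_n)^2 \right). \]
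So $(1-T)/\Psi(z_n) \Rightarrow 1$, and the first claim follows since $\delta$ is arbitrary.

For the second claim, assume first that $0 < C < \infty$. Since $\log(np) = \int_\alpha^{z_n} \varphi/\bar\Phi$, the bounds~\eqref{eq:mills} give $z_n = \alpha + 2 + o(1)$. By~\eqref{eq:expansions},
\[ (\mu+\sigma z_n)^2 - \alpha^2 = 2 + 2(\alpha+2) + 1 + o(1) = 2\alpha + 7 + o(1). \]
Using~\eqref{eq:mills} once more, $\Psi(z_n) \sim e^{-\alpha-7/2}$, which gives the stated limit. The cases $C = 0$ and $C = \infty$ follow by comparison, because $\sqrt{np}\,\Psi(z_n)$ increases with $n$ for $n \geq 1/p$. Indeed, by~\eqref{eq:mills} and~\eqref{eq:hazard}, the logarithmic derivative of $\Psi(z)/\sqrt{\bar\Phi(z)}$ is at least $z/2 - 2 - \sigma^2z$, which is positive for $z \geq \alpha$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Bai} Y.~Bai, Z.~Huang, H.~Lam, and D.~Zhao, \emph{Over-conservativeness of variance-based efficiency criteria and probabilistic efficiency in rare-event simulation}, 2021, arXiv:2110.12573.

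\bibitem{BFMS} J.~Beh, E.~Flayac, J.~Morio, and F.~Simatos, \emph{Consistency considerations for rare-event importance sampling}, 2026, arXiv:2611.10094.

\bibitem{BSS} J.~Beh, Y.~Shadmi, and F.~Simatos, \emph{Insight from the Kullback--Leibler divergence into adaptive importance sampling schemes for rare event analysis in high dimension}, Ann. Appl. Probab. \textbf{35} (2025), 1083--1124.

\bibitem{Borell} C.~Borell, \emph{The Brunn--Minkowski inequality in Gauss space}, Invent. Math. \textbf{30} (1975), 207--216.

\bibitem{BL} H.~J. Brascamp and E.~H. Lieb, \emph{On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation}, J. Funct. Anal. \textbf{22} (1976), 366--389.

\bibitem{CD} S.~Chatterjee and P.~Diaconis, \emph{The sample size required in importance sampling}, Ann. Appl. Probab. \textbf{28} (2018), 1099--1135.

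\bibitem{DNS} A.~De, S.~Nadimpalli, and R.~A. Servedio, \emph{Gaussian approximation of convex sets by intersections of halfspaces}, 2023, arXiv:2311.08575.

\bibitem{GW} P.~Glasserman and Y.~Wang, \emph{Counterexamples in importance sampling for large deviations probabilities}, Ann. Appl. Probab. \textbf{7} (1997), 731--746.

\bibitem{KOS} A.~Klivans, R.~O'Donnell, and R.~A. Servedio, \emph{Learning geometric concepts via Gaussian surface area}, Proc. 49th IEEE FOCS, 2008.

\bibitem{LS} H.~J. Landau and L.~A. Shepp, \emph{On the supremum of a Gaussian process}, Sankhy\=a Ser. A \textbf{32} (1970), 369--378.

\bibitem{Li} M.~Li, H.~Reimann, T.~Schorlepp, and G.~Stadler, \emph{Beyond exponential tilting: sharp asymptotics and improved importance sampling for rare events}, 2026, arXiv:2610.27434.

\bibitem{Lorek} P.~Lorek, R.~Nowak, R.~Topolnicki, T.~Trzci\'nski, and M.~Zieba, \emph{Robust importance sampling for rare events via constrained Gaussian mixtures}, 2026, arXiv:2610.07485.

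\bibitem{OMC} A.~B. Owen, Y.~Maximov, and M.~Chertkov, \emph{Importance sampling the union of rare events with an application to power systems analysis}, Electron. J. Stat. \textbf{13} (2019), 231--254.

\bibitem{Royen} T.~Royen, \emph{A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions}, Far East J. Theor. Stat. \textbf{48} (2014), 139--145.

\bibitem{RK} R.~Y. Rubinstein and D.~P. Kroese, \emph{The cross-entropy method}, Springer, New York, 2004.

\bibitem{SB} K.~S. Shanmugam and P.~Balaban, \emph{A modified Monte-Carlo simulation technique for the evaluation of error rate in digital communication systems}, IEEE Trans. Commun. \textbf{28} (1980), 1916--1924.

\bibitem{Shannon} C.~E. Shannon, \emph{Probability of error for optimal codes in a Gaussian channel}, Bell System Tech. J. \textbf{38} (1959), 611--656.

\end{thebibliography}
\end{document}
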